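# The Price of an Unknown Noise Law in Stochastic Minimax Problems with Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision-dependent uncertainty is often described by a regression model $\omega=\psi(x)+\xi\in\mathbb R^d$, in which the smooth map $\psi$ and the law of the bounded noise $\xi$ are both unknown. Existing methods find an $\epsilon$-stationary point with order $\epsilon^{-6}$ samples, whatever this law is. We ask how much can be saved by learning it. For nonconvex–strongly concave minimax problems, we give a trust region algorithm that replaces least squares with a learned likelihood. If the noise has Hellinger order $\alpha\in(0,2]$, the algorithm has sample exponent $6(d+\alpha)/(d+2)$, without knowing $\alpha$. We prove that this exponent is optimal once the decision has polylogarithmic dimension. We also determine the optimal exponent when any number of free samples from the initial decision is available. Such samples say nothing about how the distribution responds to decisions. Nevertheless, they can lower the exponent to $2+2\alpha$, which is a strict gain exactly when $d\ge2$ and $\alpha<2$.

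## 1 Introduction

Decisions such as prices and lending rules change the data on which they are later evaluated. Robust versions of these problems lead to stochastic minimax problems with decision-dependent distributions (SMDD),

$$
\min_{x\in\mathbb R^n}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=\mathbb E_{\omega\sim\mathcal D(x)}[l(x,y,\omega)].\tag{1}
$$

The loss $l$ and the set $\mathcal Y\subset\mathbb R^m$ are known, while the law $\mathcal D(x)$ on $\mathbb R^d$ can only be sampled. The primal function is $\Phi(x):=\max_{y\in\mathcal Y}\mathcal L(x,y)$, and $x$ is $\epsilon$-stationary if $\|\nabla\Phi(x)\|\le\epsilon$.

Wood and Dall'Anese [19] introduce SMDD and study its equilibrium points. Gao and Liu [6] find stationary points when the distribution map is parametric. Building on Liu, Li and Sen [14], Gao, Liu and Luo [7] treat the nonparametric model

$$
\omega=\psi(x)+\xi,\qquad \xi\sim P,\tag{2}
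$$

where $P$ is unknown, compactly supported and independent of $x$. Their trust region method fits $\psi$ by least squares, using order $\delta^{-4}$ samples in a region of radius $\delta$, and their analysis is asymptotic.

For smooth decision-dependent minimization, Hikima and Takeda [10] and Liu et al. [13] prove the sample bound $\mathcal O(n^2\epsilon^{-6})$. Du, Xie and Dong [5] prove $\mathcal O(n^3\epsilon^{-6})$ for a trust region method. The smaller exponents in [10, 13], and in Shen and Liu [16] for model (2), require an additional derivative. All these bounds depend on the noise only through its moments.

Model (2), however, says that every sample carries the same noise law. An algorithm could learn this law once and use it in every trust region. It could even learn it from an *archive* of past observations at the initial decision $x^0$. We ask what this is worth.

We measure the regularity of $P$ by the Hellinger distance $H$ to its translates $P_v$, as in [11]. For $0<\alpha\le2$, let $\mathcal P(\alpha,A)$ consist of the centered laws on $[-1,1]^d$ with

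$$
A^{-1}\|v\|^\alpha\le H^2(P,P_v)\le A\|v\|^\alpha\qquad(\|v\|\le1).\tag{3}
$$

Laws with finite Fisher information have $\alpha=2$, and uniform laws on convex bodies have $\alpha=1$. We show that, with an archive of size $M_0$, the optimal number of new samples has order

$$
\epsilon^{-6}r_*^{\,2-\alpha},\qquad r_*:=\max\Big\{\epsilon^2,\ \min\big\{\epsilon^{6/(d+2)},\,M_0^{-1/(d+\alpha)}\big\}\Big\}.\tag{4}
$$

This gives three regimes.

| Archive size | New samples |
|---|---|
| $0\le M_0\le\epsilon^{-6(d+\alpha)/(d+2)}$ | $\epsilon^{-6(d+\alpha)/(d+2)}$ |
| intermediate | $\epsilon^{-6}M_0^{-(2-\alpha)/(d+\alpha)}$ |
| $M_0\ge\epsilon^{-2(d+\alpha)}$ | $\epsilon^{-2-2\alpha}$ |

Thus the exponent is below $6$ for every $\alpha<2$, with no further smoothness of $\psi$. For $d=1$ the regimes coincide, and even exact knowledge of $P$ does not improve the exponent. For $d\ge2$ and $\alpha<2$, learning the law has an unavoidable polynomial price.

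The upper bound holds for every $n$, and the lower bound for $n\ge50\log_2^2(1/\epsilon)$. They differ by a factor $n^3$ and logarithms, hence only by logarithms when $n$ is polylogarithmic. We do not determine the optimal dependence on $n$, or the optimal exponent for fixed $n$.

Adaptation to an unknown error law goes back to Stein [17], Stone [18] and Bickel [2]. Baraud, Birgé and Sart [1] obtain fast regression rates under irregular errors, and Young, Shah and Samworth [20] use estimated scores in local polynomial regression. We take the use of smoothed Fisher information from Gupta, Lee, Price and Valiant [9], and its kernel estimation from Gupta, Lee and Price [8], who treat symmetric scalar laws. Compton and Valiant [4] study when Hellinger rates are attainable in scalar location estimation. Our hard functions draw on the gated chain of Carmon et al. [3]. Ou, Paudice and Wang [15] use nested hidden paths to obtain low-dimensional lower bounds for exact oracles. To our knowledge, neither the upper nor the lower bound in (4) was known for $\alpha<2$.

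Section 2 describes the algorithm and the assumptions. Section 3 bounds its sample complexity, Section 4 proves optimality, and Section 5 works out an example.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_2$ for the Lebesgue $L^2$ norm, and $\|g\|_p^2=\int\|g\|^2p$ for a density $p$. The closed ball is $\mathcal B(x,\delta)$, and $e_i$ are the coordinate vectors. We put $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so total variation distance is at most $H$. Constants $c,C$ may depend on $d,m$ and the constants in Assumptions 1–4. In statements about (3), they may also depend on $\alpha,A$. They never depend on $n,\epsilon,r,M_0$ or $P$.

## 2 TRL Algorithm

We first define the two estimators used by the trust region algorithm with learned likelihood (TRL). Put $u(x):=\psi(x)-\psi(x^0)$, so that $\mathcal D(x)$ is the translate of $\mathcal D(x^0)$ by $u(x)$. For a bandwidth $0<r\le1$, let

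$$
K_r(z):=\prod_{i=1}^d\frac1{\pi r\cosh(z_i/r)}.
$$

This probability density satisfies $\|\nabla K_r\|\le\sqrt d\,K_r/r$. Hence, for every law $Q$,

$$
\|\nabla\log(Q*K_r)\|\le\sqrt d/r.\tag{5}
$$

Define

$$
p:=\mathcal D(x^0)*K_r,\qquad s:=\nabla\log p,\qquad I:=\int ss^\top p,\qquad \|v\|_I^2:=v^\top Iv.
$$

The least eigenvalue of $I$ depends only on $P$ and $r$. We denote it by $\lambda=\lambda_P(r)$. A *jittered sample* at $x$ is a sample from $\mathcal D(x)$ plus an independent draw from $K_r$. Its density is $p(\cdot-u(x))$.

**Pilot.** For $j=1,2,\dots$, let $\widehat p_j$ be the convolution of $K_r$ with the empirical law of the first $2^j$ samples at $x^0$. Let $\widehat s_j=\nabla\log\widehat p_j$, and let $\widehat\lambda_j$ be the least eigenvalue of $\int\widehat s_j\widehat s_j^\top\widehat p_j$. Stop at the first $j$ with

$$
\widehat\lambda_j\ge C_1j^22^{-j}r^{-d-2},\tag{6}
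$$

and call the results $\widehat p,\widehat s,\widehat\lambda$.

**Shift estimator.** Given $x$ and a prediction $\bar u$ of $u(x)$, draw $N$ fresh jittered samples $z^i$ at $x$ and $N$ fresh jittered samples $z^{0,i}$ at $x^0$. Return

$$
\operatorname{Shift}(x,\bar u)\in\operatorname*{arg\,max}_{u\in\mathcal B(\bar u,R)}\ \frac1N\sum_{i=1}^N\Big[\log\widehat p(z^i-u)+u^\top\widehat s(z^{0,i})\Big].\tag{7}
$$

For a small constant $c_1$ and a large constant $C_2$, the parameters are

$$
\delta=c_1\epsilon,\quad h=\frac{\delta}{\sqrt n},\quad t=h^2,\quad R=(5+3\ell_0+L_0)\delta^2,\quad T=\Big\lceil\frac{4\Delta}{\epsilon\delta}\Big\rceil,\quad N=\Big\lceil\frac{C_2\log(n/\epsilon)}{\widehat\lambda t^2}\Big\rceil.
$$

**Algorithm 1 (TRL).**

1. Run the pilot, using archived samples while they last.
2. Draw a set $S$ of $\lceil C_2n\delta^{-2}\log(1/\epsilon)\rceil$ fresh samples at $x^0$. Put $\widehat G(x,y,u):=|S|^{-1}\sum_{\omega\in S}l(x,y,u+\omega)$.
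3. Set $\widehat u^{0}=0$. For each $i\le n$, move from $x^0$ to $x^0+he_i$ in $\lceil1/\delta\rceil$ equal steps. Call Shift after each step, with the preceding estimate (initially $0$) as the prediction. Denote the last estimate by $\widehat u^{0,i}$.
4. For $k=0,\dots,T$:
   - (a) If $k\ge1$, compute $\widehat u^k$ and $\widehat u^{k,i}$ as $\operatorname{Shift}(x,m_{k-1}(x))$ at $x=x^k$ and $x=x^k+he_i$, respectively.
   - (b) Let $B^k$ have columns $(\widehat u^{k,i}-\widehat u^k)/h$, and put $m_k(x):=\widehat u^k+B^k(x-x^k)$.
   - (c) Find $y^k\in\mathcal Y$ within distance $\delta$ of the maximizer of $\widehat G(x^k,\cdot,\widehat u^k)$. Put $g^k:=\nabla_1\widehat G+(B^k)^\top\nabla_3\widehat G$, with the block gradients evaluated at $(x^k,y^k,\widehat u^k)$.
   - (d) If $\|g^k\|\le3\epsilon/4$ or $k=T$, return $x^k$. Otherwise set $x^{k+1}=x^k-\delta g^k/\|g^k\|$.

Step 4 follows the scheme of [7]: a local affine model, an inexact inner maximization, and one gradient step to the boundary of the trust region. The radius is fixed, so there is no acceptance test.

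The estimator (7) has two features that matter. Its second term cancels the mean of the estimated score, so a pilot with constant relative accuracy suffices. Its search is confined by the preceding model to a ball much smaller than $r$, which excludes distant maxima of the likelihood.

We close this section with the assumptions, which are those of [7] with the support normalized, and two lemmas.

**Assumption 1.** $\Phi(x^0)-\inf\Phi\le\Delta$.

**Assumption 2.** Model (2) holds with $\psi$ twice differentiable. Each sample uses an independent draw from $P$, which is centered and supported in $[-1,1]^d$.

**Assumption 3.** The gradient $\nabla l$ is $\ell_1$-Lipschitz and bounded by $L_1$. The Jacobian $\nabla\psi$ is $\ell_0$-Lipschitz and bounded by $L_0$. The set $\mathcal Y$ is compact and convex, with diameter at most $D$.

**Assumption 4.** Each $l(x,\cdot,\omega)$ is $\mu$-strongly concave on $\mathcal Y$.

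The function $\mathcal L$ is then $\ell$-smooth with $\ell=\ell_1(1+L_0)^2+L_1\ell_0$. By [12, Lemma 4.3], $\Phi$ is $\ell_\Phi$-smooth with $\ell_\Phi=\ell+\ell^2/\mu$, and $\nabla\Phi(x)=\nabla_x\mathcal L(x,y^*(x))$, where $y^*(x)$ is the inner maximizer.

**Lemma 1.** *Under Assumption 2, $(d+3)^{-1}\le\lambda_P(r)\le d/r^2$. If $P\in\mathcal P(\alpha,A)$, then $\lambda_P(r)\ge cr^{\alpha-2}$.*

*Proof.* We may take $\psi(x^0)=0$. The upper bound follows from (5). For a unit vector $e$, integration by parts gives $\int(e^\top z)(e^\top s)p=-1$, while $\int(e^\top z)^2p\le d+\pi^2/4$. The Cauchy–Schwarz inequality gives the first lower bound.

Under (3), $H^2(P,P_v)\le\max\{A,2\}\|v\|^\alpha$ for all $v$. Convexity of $H^2$ therefore gives $H(P,p)\le Cr^{\alpha/2}$. For a large constant $b$ and $r\le1/b$, the triangle inequality yields

$$
H\big(p,p(\cdot-bre)\big)\ge(A^{-1/2}b^{\alpha/2}-2C)r^{\alpha/2}\ge r^{\alpha/2}.
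$$

The left side is at most $br\|\partial_e\sqrt p\|_2=br\|e\|_I/2$. This proves the claim for $r\le1/b$. For $r>1/b$, use the first lower bound. ∎

**Lemma 2.** *There is $0<c_0\le1/(2\sqrt d)$ such that, for $\|v\|\le c_0r/(1+\log(1/r))$ and $0\le\vartheta\le1$,*

$$
\|v^\top s(\cdot+\vartheta v)-v^\top s\|_p\le\|v\|_I/8.
$$

*Proof.* Let $v\ne0$, $e=v/\|v\|$, $f=\sqrt p$ and $b=r/\sqrt d$. For real $a$ and $|\beta|\le1$,

$$
|\arg\cosh(a+\mathrm i\beta)|\le|\beta|,\qquad|\cosh(a+\mathrm i\beta)|\ge\tfrac12\cosh a.
$$

So for $|\beta|<b$, the number $K_r(z+\mathrm i\beta e)$ has argument in $[-1,1]$ and modulus at most $2^dK_r(z)$. Along each line parallel to $e$, the density $p$ thus extends holomorphically to a strip of half-width $b$, with positive real part. Its square root extends too, and $|f(z+\mathrm i\beta e)|^2\le2^dp(z)$.

Let $\nu$ be the law of $e^\top\zeta$ under the probability density $|\mathcal Ff(\zeta)|^2$, where $\mathcal F$ is the unitary Fourier transform. By the Paley–Wiener theorem for a strip, applied on each line, translation by $\mathrm i\beta e$ multiplies $\mathcal Ff$ by $\exp(-\beta e^\top\zeta)$. Plancherel's identity gives $\int\exp(2b|a|)\,d\nu(a)\le2^{d+1}$.

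For $U=C(1+\log(1/r))/r$, it follows that $\int_{|a|>U}a^4d\nu\le1$. Lemma 1 gives $\int a^2d\nu=\|e\|_I^2/4\ge c$. Consequently,

$$
\|\partial_ef(\cdot+\vartheta v)-\partial_ef\|_2^2\le\|v\|^2\int a^4d\nu\le CU^2\|v\|^2\|e\|_I^2.
$$

Finally,

$$
f\,e^\top s(\cdot+\vartheta v)=2\,\frac{f}{f(\cdot+\vartheta v)}\,\partial_ef(\cdot+\vartheta v),
$$

and by (5) the ratio differs from $1$ by at most $C\|v\|/r$. Hence $\|e^\top s(\cdot+\vartheta v)-e^\top s\|_p\le CU\|v\|\|e\|_I$. Multiply by $\|v\|$ and take $c_0$ small. ∎

## 3 Convergence Analysis

The next two propositions control the pilot and the shift estimator. Assumptions 1–4 are in force, and condition (3) is not used in this section.

**Proposition 1.** *For a suitable $C_1$, with probability at least $0.95$, the pilot uses at most $Cr^{-d-2}\lambda^{-1}(1+\log(1/r))^2$ samples and*

$$
\lambda/2\le\widehat\lambda\le2\lambda,\qquad\|\widehat s-s\|_p\le\sqrt\lambda/20.\tag{8}
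$$

*Proof.* Let $\bar K(z)$ be the supremum of $K_r(z-\omega)$ over $\omega\in\psi(x^0)+[-1,1]^d$. Then $\int\bar K=(1+2/(\pi r))^d\le(2/r)^d$. Independence of the samples gives, pointwise,

$$
\mathbb E(\widehat p_j-p)^2\le2^{-j}\bar Kp,\qquad\mathbb E\|\nabla\widehat p_j-\nabla p\|^2\le dr^{-2}2^{-j}\bar Kp.
$$

Put

$$
E_j:=\Big\|\frac{\nabla\widehat p_j-\nabla p}{p}\Big\|_p+\frac{\sqrt d}{r}\Big\|\frac{\widehat p_j-p}{p}\Big\|_p.
$$

Then $\mathbb EE_j^2\le C2^{-j}r^{-d-2}$. By Markov's inequality and a union bound, with probability at least $0.95$,

$$
E_j^2\le b_j^2:=C'j^22^{-j}r^{-d-2}\quad\text{for all }j.
$$

Work on this event. The identity $\widehat s_j-s=[\nabla\widehat p_j-\nabla p-\widehat s_j(\widehat p_j-p)]/p$ and (5) give $\|\widehat s_j-s\|_p\le b_j$. Since $|\sqrt{\widehat p_j}-\sqrt p|\le|\widehat p_j-p|/\sqrt p$, we also have $\|\widehat s_j\sqrt{\widehat p_j}-s\sqrt p\|_2\le2b_j$. Therefore

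$$
|\widehat\lambda_j^{1/2}-\lambda^{1/2}|\le2b_j.
$$

Take $C_1=900C'$. Rule (6) then reads $30b_j\le\widehat\lambda_j^{1/2}$, which implies (8). The rule is met as soon as $32b_j\le\sqrt\lambda$. Together with Lemma 1, this gives the sample bound. ∎

**Proposition 2.** *Condition on a pilot satisfying (8). Suppose that $t\le2R\le c_0r/(1+\log(1/r))$ and $\|\bar u-u(x)\|\le R$. Then*

$$
\mathbb P\big(\|\operatorname{Shift}(x,\bar u)-u(x)\|>t\big)\le(C/t^3)^d\exp(-cN\lambda t^2).
$$

*Proof.* The variables $\zeta^i=z^i-u(x)$ and $z^{0,i}$ are independent with density $p$. The objective in (7) at $u(x)-v$, minus its value at $u(x)$, is the average $\bar X(v)$ of

$$
X_i(v)=\log\widehat p(\zeta^i+v)-\log\widehat p(\zeta^i)-v^\top\widehat s(z^{0,i}).
$$

Since $u(x)$ is feasible, it suffices to show that $\bar X(v)<0$ whenever $t\le\|v\|\le2R$.

Fix such a $v$ and put $g=v^\top\widehat s$. By (5), $p(\cdot-\vartheta v)\le4p$ for $0\le\vartheta\le1$. Lemma 2 and (8) give

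$$
\|g(\cdot+\vartheta v)-v^\top s\|_p\le2\|v\|\sqrt\lambda/20+\|v\|_I/8\le\|v\|_I/4.\tag{9}
$$

Let $\gamma(\vartheta)=\int g(z+\vartheta v)p(z)\,dz$. Integration by parts and (9) yield

$$
\gamma'(\vartheta)=-\int g(z+\vartheta v)\,v^\top s(z)\,p(z)\,dz\le-\tfrac34\|v\|_I^2.
$$

Now $X_i(v)=\int_0^1g(\zeta^i+\vartheta v)\,d\vartheta-g(z^{0,i})$. Hence

$$
\mathbb EX_i(v)=\int_0^1(\gamma(\vartheta)-\gamma(0))\,d\vartheta\le-\tfrac38\|v\|_I^2.
$$

Moreover, $\mathbb EX_i(v)^2\le\frac{25}4\|v\|_I^2$ by (9), and $|X_i(v)|\le1$ by (5). Bernstein's inequality gives

$$
\mathbb P\big(\bar X(v)>-\|v\|_I^2/4\big)\le\exp(-cN\|v\|_I^2)\le\exp(-cN\lambda t^2).
$$

Apply this on a net of $\{t\le\|v\|\le2R\}$ with mesh $\lambda t^2r/(16\sqrt d)\ge ct^3$. The net has at most $(C/t^3)^d$ points, and $\bar X$ is $2\sqrt d/r$-Lipschitz. Outside the union of the failure events, $\bar X\le-\lambda t^2/8$ on the whole set. ∎

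**Lemma 3.** *For large $C_2$, the set $S$ has the following property with probability at least $0.95$. If the $n+1$ estimates defining $m_k$ have error at most $t$, then*

$$
\|m_k(x)-u(x)\|\le R\ \text{ on }\mathcal B(x^k,2\delta),\qquad\|g^k-\nabla\Phi(x^k)\|\le C\delta,
$$

*where $C$ does not depend on $c_1\le1$.*

*Proof.* Taylor's formula gives

$$
\|B^k-\nabla\psi(x^k)\|\le\sqrt n\,(2t/h+\ell_0h/2)=(2+\ell_0/2)\delta.\tag{10}
$$

On $\mathcal B(x^k,2\delta)$, the model error is therefore at most $t+(4+\ell_0)\delta^2+2\ell_0\delta^2\le R$.

Let $G=\mathbb E\widehat G$. At a fixed point, $\|\nabla\widehat G-\nabla G\|$ has mean at most $L_1/\sqrt{|S|}\le\delta/4$. By the bounded differences inequality, it exceeds $\delta/2$ with probability at most $\exp(-c|S|\delta^2)$. A $c\delta$-net of $\mathcal B(x^0,T\delta)\times\mathcal Y$ has logarithmic cardinality $\mathcal O(n\log(1/\epsilon))$. Thus, with probability at least $0.95$, we have $\|\nabla\widehat G-\nabla G\|\le\delta$ at $(x,y,u(x))$ for every $(x,y)$ in this set. In that case,

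$$
\|\nabla\widehat G(x^k,y,\widehat u^k)-\nabla G(x^k,y,u(x^k))\|\le\delta+\ell_1t\quad\text{for all }y\in\mathcal Y.
$$

Adding the optimality conditions of the two inner problems and using strong concavity gives $\|y^k-y^*(x^k)\|\le\delta+(\delta+\ell_1t)/\mu$. Finally, $\nabla\Phi(x^k)=\nabla_1G+\nabla\psi(x^k)^\top\nabla_3G$ at $(x^k,y^*(x^k),u(x^k))$. These bounds and (10) prove the second claim. ∎

**Theorem 1.** *Suppose that Assumptions 1–4 hold, $0<\epsilon\le1/3$ and $\epsilon^2\log(1/\epsilon)\le r\le1$. With probability at least $0.85$, Algorithm 1 returns an $\epsilon$-stationary point using*

$$
\mathcal O\Big(\frac{\log^2(1/\epsilon)}{r^{d+2}\lambda_P(r)}\Big)\ \text{pilot samples at }x^0\quad\text{and}\quad\mathcal O\Big(\frac{n^3\log(n/\epsilon)}{\epsilon^6\lambda_P(r)}\Big)\ \text{other samples}.
$$

*Proof.* We have $r/(1+\log(1/r))\ge\epsilon^2/3$. Choose $c_1$ so small that $2R\le c_0\epsilon^2/3$, that $\ell_\Phi\delta\le\epsilon/2$, and that the gradient error in Lemma 3 is at most $\epsilon/4$. Condition on the events of Proposition 1 and Lemma 3.

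Call a run of Shift accurate if its error is at most $t$. If all earlier runs are accurate, the next prediction has error at most $R$. In Step 3 this follows from $t+L_0\delta^2\le R$, and in Step 4 it follows from Lemma 3. There are $\mathcal O(n\epsilon^{-2})$ runs, each with fresh samples. For large $C_2$, Proposition 2 and a union bound over the first inaccurate run show that all are accurate with probability at least $0.95$.

On this event, $\|g^k\|\le3\epsilon/4$ implies that $x^k$ is $\epsilon$-stationary. If $\|g^k\|>3\epsilon/4$, then

$$
\Phi\big(x^k-\delta g^k/\|g^k\|\big)-\Phi(x^k)\le-\delta(\|g^k\|-\epsilon/4)+\ell_\Phi\delta^2/2<-\epsilon\delta/4.
$$

By Assumption 1, this cannot happen $T$ times. So the returned point is $\epsilon$-stationary.

Since $\lambda\le d\epsilon^{-4}$, each run uses $2N=\mathcal O(n^2\epsilon^{-4}\lambda^{-1}\log(n/\epsilon))$ samples, and $|S|$ is absorbed in the stated total. Proposition 1 bounds the pilot. ∎

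The factor $\lambda_P(r)$ is common to both costs in Theorem 1. Their powers of $\epsilon$ therefore balance at $r=\epsilon^{6/(d+2)}$, whatever the noise law. This is why the algorithm needs no knowledge of $\alpha$ when there is no archive.

## 4 Lower Bounds

An algorithm knows $l$, $\mathcal Y$ and the constants. It receives $M_0$ free samples at $x^0=0$, chooses $M$ further decisions adaptively, observes one sample at each, and outputs a point. It may be randomized, and computation is free. Let $\mathfrak M(\epsilon,M_0)$ be the least $M$ for which some algorithm outputs an $\epsilon$-stationary point with probability at least $2/3$ on every instance satisfying Assumptions 1–4 with $P\in\mathcal P(\alpha,A)$.

In this section $\Delta,L_0,\ell_0,\ell_1\ge1$, $L_1,D\ge2$ and $\mu\le1$. We take $\epsilon$ sufficiently small and $n\ge50\log_2^2(1/\epsilon)$.

We first build a problem that forces an algorithm to detect about $\epsilon^{-2}$ shifts of size about $\epsilon^2$, one after another. We then bound how quickly each shift can be detected.

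### 4.1 A chain of hidden shifts

Let $n_0=\lceil10\log_2(1/\epsilon)\rceil$. The variable $w$ consists of blocks $w_\beta\in\mathbb R^{n_0}$, two at each height $j=1,\dots,J$. A *key* is a uniform random point of $\mathcal B(0,4)\subset\mathbb R^{n_0}$, assigned to a block. All keys are independent. We say that $w$ is *near* a key $a$ in block $\beta$ if $\|w_\beta-a\|<2$. For fixed $w$, this has probability at most $2^{-n_0}$.

Fix smooth nonincreasing functions $\eta,\chi,\Gamma:[0,\infty)\to[0,1]$ such that:

- $\eta=1$ on $[0,1]$ and $\eta=0$ on $[3/2,\infty)$;
- $\chi=1$ on $[0,1/2]$, $\chi=0$ on $[2,\infty)$, and $\chi'\le-c$ on $[1,3/2]$;
- $\Gamma=1$ on $[0,1/2]$, $\Gamma=0$ on $[10,\infty)$, and $\Gamma'\le-c$ on $[1,9]$.

Write $\eta_a=\eta(\|w_\beta-a\|)$, and define $\chi_a,\Gamma_a$ likewise. Their gradients and Hessians are bounded independently of $n_0$.

Put $W_j=3j2^j$. A *chain* of height $0$ is the pair $(F,\varphi)=(0,1)$. For height $j\ge1$, take independent chains $(F_0,\varphi_0)$ and $(F_1,\varphi_1)$ of height $j-1$ on the same lower blocks. Take new keys $a,a'$, one in each block of height $j$, and set

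$$
\begin{aligned}
F&=(1-\eta_a)\big[F_0+2^j\varphi_0\Gamma_a\big]+\eta_a\big[W_{j-1}+2^j+F_1+2^j\varphi_1\Gamma_{a'}\big]+2^j\chi_a,\\
\varphi&=\eta_{a'}.
\end{aligned}\tag{11}
$$

Informally, finishing the first subchain reveals a slope toward $a$. Reaching $a$ starts the second subchain, and finishing that reveals a slope toward $a'$. Accordingly, order the keys as those of chain $0$, then $a$, then those of chain $1$, then $a'$. At height $J$ this gives keys $a_1,\dots,a_{\bar k}$ with $\bar k=2^{J+1}-2$, of which $2^J$ have height one.

**Lemma 4.** *A chain of height $J$ has the following properties.*

1. *$0\le F\le W_J$, and $F$ is nondecreasing in each of the quantities $\eta_a,\chi_a,\Gamma_a\in[0,1]$.*
2. *For blocks $\beta,\beta'$ of heights $i\le i'$, both $\|\nabla_\beta F\|$ and $\|\nabla_\beta\nabla_{\beta'}F\|$ are at most $CW_i$.*
3. *Suppose that all blocks of $w$ have norm at most $5$ and $\varphi(w)<1$. Then some block, of height $i$, has a unit direction toward one of its keys along which $\partial F\ge c2^i$ and $\partial\varphi\ge0$.*
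4. *Let $a_k$ have height one, with $k\ge2$. Define $F^{(k)}$ by setting $\eta,\chi,\Gamma$ to zero for the keys $a_k,\dots,a_{\bar k}$. If $w$ is near none of these keys, then $0\le F(w)-F^{(k)}(w)\le2$, and the difference is zero unless $w$ is near $a_{k-1}$.*

*Proof.* **Part 1.** Inductively, the first bracket in (11) lies in $[0,W_{j-1}+2^j]$ and the second in $[W_{j-1}+2^j,2W_{j-1}+2^{j+1}]$. This gives monotonicity, and the range follows from $W_j=2W_{j-1}+3\cdot2^j$.

**Part 2.** Follow a derivative through the recursion. At height $j=i$, first and second derivatives in the new blocks are $\mathcal O(W_i)$. At each later height, a derivative in lower blocks is a convex combination of the corresponding derivatives of $F_0,F_1$, plus a contribution from $\varphi_0,\varphi_1$. These two functions depend only on a block of height $j-1$. The extra contribution therefore occurs only for $j=i+1$, and it is $\mathcal O(2^i)$.

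A mixed derivative with $i<i'$ first appears at $j=i'$, where it is $\mathcal O(W_i)$ by the bound on first derivatives. After that it only undergoes convex combinations.

**Part 3.** We use induction, the case of height $0$ being vacuous. There are four cases.

- If $0<\eta_a<1$, move toward $a$. The term $2^j\chi_a$ has derivative at least $c2^j$, and the other contributions are nonnegative.
- If $\eta_a=0$ and $\varphi_0=1$, move toward $a$. Its distance lies in $[1,9]$, so the term $2^j\Gamma_a$ gives the bound.
- If $\eta_a=1$ and $\varphi_1=1$, move toward $a'$. Since $\varphi<1$, its distance lies in $[1,9]$, so the term $2^j\Gamma_{a'}$ gives the bound.
- If $\eta_a=b\in\{0,1\}$ and $\varphi_b<1$, use the direction supplied by chain $b$. As a function of the lower blocks, $F$ is $F_b$ plus a nonnegative multiple of $\varphi_b$ plus a constant.

The function $\varphi$ changes only in the third case, and there it does not decrease.

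**Part 4.** The function $F$ is jointly affine in the quantities $\Gamma_{a_i}$. The coefficient of a key of height $j$ is $2^j$ times a product of factors $\eta$ and $1-\eta$. For $i\ge2$, this product contains $\eta_{a_{i-1}}$. Indeed, in (11) the first key after $a$ receives the factor $\eta_a$. For $j\ge2$, the keys $a$ and $a'$ receive $\varphi_0$ and $\varphi_1$, the factors of their predecessors. The remaining cases follow by induction.

At the given $w$, the quantities $\eta_{a_i}$ and $\chi_{a_i}$ vanish for $i\ge k$. So do the coefficients of $\Gamma_{a_i}$ for $i>k$. Only the term containing $\Gamma_{a_k}$ remains in $F-F^{(k)}$, and it lies in $[0,2\eta_{a_{k-1}}]$. ∎

We now turn the chain into an instance of (1). Put $\tau=2/W_J$ and $\rho=(C_3J\tau)^{1/2}$. For a block $\beta$ of height $j(\beta)$, let $x_\beta=\rho2^{j(\beta)/2}w_\beta$. Any remaining coordinates of $x$ are ignored. The function

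$$
\Lambda(z)=\int_0^{\|z\|}\min\{1,(b-4)_+\}\,db
$$

is convex, $1$-Lipschitz and $1$-smooth. With $\mathcal Y=\mathcal B(0,1)$, define

$$
\psi(x)=-\frac\tau2F(w)e_1,\qquad l(x,y,\omega)=\omega_1+\frac\tau2\sum_\beta2^{j(\beta)}\Lambda(w_\beta)-\frac{\|y\|^2}2.\tag{12}
$$

The loss does not depend on the keys, and $\Phi=\frac\tau2[\sum_\beta2^{j(\beta)}\Lambda(w_\beta)-F]$.

By Lemma 4(2), the Hessian block of $\psi_1$ at heights $i,i'$ has norm at most $CJ\tau\rho^{-2}2^{-|i-i'|/2}$. Summing geometric series gives $\|\nabla^2\psi_1\|\le C/C_3$ and $\|\nabla\psi_1\|\le C/\sqrt{C_3}$. The penalty in $l$ obeys the same smoothness and gradient bounds. Also, $\Phi(0)-\inf\Phi\le\tau W_J/2=1$. For large $C_3$, Assumptions 1–4 therefore hold.

Suppose that $\varphi(w)<1$. If some block has norm above $5$, move it toward the origin. This reduces its distance to all its keys, so $F$ does not decrease, while $\Lambda$ decreases at unit rate. Otherwise use the direction in Lemma 4(3). Along it $\Lambda$ does not increase, because $\Lambda$ is convex and vanishes at every key. In both cases,

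$$
\|\nabla\Phi(x)\|\ge c\tau/\rho\ge c_2\,2^{-J/2}/J.
$$

Let $J$ be the largest integer for which the right side exceeds $\epsilon$. Then $2Jn_0\le n$,

$$
2^J\asymp\epsilon^{-2}\log^{-2}(1/\epsilon),\qquad\tau\asymp\epsilon^2\log(1/\epsilon),\tag{13}
$$

and every $\epsilon$-stationary point is near the last key.

To describe the role of the noise, draw $P$ from a prior $\Pi$, and then draw $\xi_1,\dots,\xi_L$ independently from $P$. Consider

$$
Y_i=\xi_i+v_i(Y_1,\dots,Y_{i-1})e_1,
$$

where the $v_i$ are measurable, $|v_i|\le\tau$, and at most $N$ of them are nonzero along any sequence. We say that $\Pi$ *masks $N$ shifts among $L$ samples* if, for all such $v_i$, the laws of $(Y_i)$ and $(\xi_i)$ are within total variation distance $1/20$.

**Proposition 3.** *Let $M\le\epsilon^{-7}$, and suppose that $\Pi$ masks $N\ge1$ shifts among $L=M_0+M$ samples. If $M\le N(2^J-1)/2$, then every algorithm succeeds with probability at most $1/4$ on (12), with random keys and an independent $P\sim\Pi$.*

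*Proof.* Let $x_1,\dots,x_L$ be the sampled decisions, beginning with the archive, and let $x_{L+1}$ be the output. Let $\sigma_k$ be the first $i$ at which $x_i$ is near one of $a_k,\dots,a_{\bar k}$, or $\infty$ if there is none. These times are nondecreasing in $k$. For each of the $2^J-1$ indices $k\ge2$ of height one, put

$$
\mathcal E_k=\{\sigma_k<\infty,\ \sigma_k\le\sigma_{k-1}+N\}.
$$

We compare the true run with two others.

The *reference run* uses the regression function $\psi^{(k)}=-\tau F^{(k)}e_1/2$. It is independent of $a_k,\dots,a_{\bar k}$ and visits at most $M+2$ distinct points. In this run, $\mathcal E_k$ has probability at most $(M+2)\bar k2^{-n_0}\le1/20$.

The *hybrid run* uses $\psi$ at times $i<\min\{\sigma_k,\sigma_{k-1}+N\}$ and $\psi^{(k)}$ afterward. With the same noise and random seed, its decisions agree with those of the true run up to and including that time. So $\mathcal E_k$ has the same probability in the hybrid and true runs.

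Fix the keys and the seed, and put $Y_i=\omega_i-\psi^{(k)}(x_i)$. The decisions are the same functions of $(Y_i)$ in the reference and hybrid runs. In the first, $Y_i=\xi_i$. In the second, Lemma 4(4) gives $Y_i=\xi_i+v_ie_1$, where $v_i$ is determined by the past, $|v_i|\le\tau$, and $v_i=0$ unless $\sigma_{k-1}\le i<\sigma_{k-1}+N$. Apply the masking property and average over the keys and the seed. This gives $\mathbb P(\mathcal E_k)\le1/10$ in the true run.

With probability at least $19/20$, the point $x^0$ is near no key. If this holds and the algorithm succeeds, then $M_0<\sigma_1\le\dots\le\sigma_{\bar k}\le L+1$. The gaps sum to at most $M$, so at least half of the events $\mathcal E_k$ occur. By Markov's inequality, that has probability at most $1/5$. The success probability is thus at most $1/5+1/20$. ∎

### 4.2 Noise laws that mask the shifts

**Lemma 5.** *A single law satisfying the upper bound in (3) masks $N$ shifts among any number of samples, provided that $NA\tau^\alpha\le1/400$.*

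*Proof.* Given a history, the two laws of the next observation have Hellinger affinity $1$ if $v_i=0$, and at least $1-A\tau^\alpha/2$ otherwise. By backward induction, the laws of the continuation have affinity at least $(1-A\tau^\alpha/2)^j$ when at most $j$ shifts remain. The squared Hellinger distance between the full laws is therefore at most $NA\tau^\alpha$. ∎

The next lemma gives the price of an unknown law. It allows all $L$ samples, shifted or not, to be used for learning that law.

**Lemma 6.** *Let $d\ge2$, $0<\alpha<2$ and $\kappa=(2-\alpha)/(d+\alpha)$. There is $A_0=A_0(d,\alpha)$ such that, for every $L$, some prior on $\mathcal P(\alpha,A_0)$ masks $N$ shifts among $L$ samples whenever*

$$
N\tau^2L^\kappa\log^2(2L)\le c.
$$

*Proof.* **Step 1: the laws.** Fix a density $p_0=f_0^2$, where $f_0\ge0$ is smooth, even, supported in $(-1,1)^d$, and equal to $1$ on $[-1/4,1/4]^d$. Fix a nonzero smooth even function $\phi$, supported in $(-1/4,1/4)^d$, with $|\phi|\le1$ and $\int\phi=0$.

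Let $j_1$ be a large constant. Inside $[-1/4,1/4]^d$, take disjoint slabs of width $j^{-2}$ for $j\ge j_1$. Pack the $j$-th slab with a family $\mathcal Q_j$ of disjoint open cubes of side $2^{-j}$ and total volume $\asymp j^{-2}$. For $Q\in\mathcal Q_j$ with center $z_Q$, put

$$
\phi_Q(z)=j2^{-j\alpha/2}\phi(2^j(z-z_Q)),\qquad b_Q=\|\phi_Q\|_2^2,\qquad j(Q)=j.
$$

Then $|\phi_Q|\le1/2$, and

$$
b_Q\asymp j^22^{-j(d+\alpha)},\qquad\sum_{Q\in\mathcal Q_j}b_Q\asymp2^{-j\alpha},\qquad\|\nabla\phi_Q\|_2^2\le C4^jb_Q.\tag{14}
$$

For any signs $\theta_Q$, the function $p_\theta=p_0+\sum_Q\theta_Q\phi_Q$ is a centered density on $[-1,1]^d$.

We check (3). Write $\sqrt{p_\theta}=f_0+\sum_jg_j$, where $g_j=\sum_{Q\in\mathcal Q_j}(\sqrt{1+\theta_Q\phi_Q}-1)$. By (14), $\|g_j\|_2\le C2^{-j\alpha/2}$ and $\|\nabla g_j\|_2\le C2^{j-j\alpha/2}$. For $\|v\|\le1$, this gives

$$
H(p_\theta,p_\theta(\cdot-v))\le C\|v\|+C\sum_j2^{-j\alpha/2}\min\{1,2^j\|v\|\}\le C\|v\|^{\alpha/2}.
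$$

Conversely, let $2^{-j-3}<\|v\|\le2^{-j-2}$ with $j\ge j_1$. If $Q\in\mathcal Q_j$ and one of $z,z-v$ lies in the support of $\phi_Q$, then both lie in $Q$. Hence

$$
H^2(p_\theta,p_\theta(\cdot-v))\ge\frac16\sum_{Q\in\mathcal Q_j}\|\phi_Q-\phi_Q(\cdot-v)\|_2^2\ge c2^{-j\alpha}.
$$

The last step uses the positive minimum of $\|\phi-\phi(\cdot-z)\|_2$ on $1/8\le\|z\|\le1/4$. For $2^{-j_1-2}<\|v\|\le1$, the two laws have bounded supports and means differing by $v$, so $H\ge c$. Thus every $p_\theta$ belongs to $\mathcal P(\alpha,A_0)$.

**Step 2: the prior and an interpolation.** Let $j_0=\lceil\log_2(2L)/(d+\alpha)\rceil$. Set $\theta_Q=1$ for $j(Q)\le j_0$. Call the other cubes *fine*, and give them independent uniform signs.

We may discard all levels above some $j_2$, provided that our bounds do not depend on $j_2$. Indeed, the resulting $L^1$ error in $p_\theta$ tends to zero uniformly as $j_2\to\infty$, and $L$ is fixed. The joint density $q$ of $(\xi_1,\dots,\xi_L)$ is now $\prod_ip_0(\xi_i)$ times a smooth positive function. In particular, $\sqrt q$ is smooth and compactly supported.

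For $0\le\vartheta\le1$, the sequence $Y_i=\xi_i+\vartheta v_i(Y_{<i})e_1$ has density

$$
q^\vartheta(Y)=q\big((Y_i-\vartheta v_i(Y_{<i})e_1)_{i\le L}\big),
$$

because triangular translations preserve Lebesgue measure. Differentiate in $\vartheta$ at fixed $Y$ and apply Minkowski's inequality:

$$
H(q^0,q^1)\le\frac12\int_0^1(\mathbb E_\vartheta Z^2)^{1/2}d\vartheta,\qquad Z:=\sum_iv_i\,\frac{\partial\log q}{\partial\xi_{i,1}}(\xi).\tag{15}
$$

For each fixed $\vartheta$, the sequence $\xi$ has law $q$, each $v_i$ is a function of $\xi_{<i}$, and $\sum_iv_i^2\le V:=N\tau^2$. We bound $\mathbb EZ^2$ using only these facts.

**Step 3: a martingale decomposition.** Let $\bar\theta_{Q,i}=\mathbb E[\theta_Q\mid\xi_1,\dots,\xi_i]$. Since the cubes are disjoint, Bayes' formula gives, for fine $Q$,

$$
\bar\theta_{Q,i}=\tanh\Big(\sum_{k\le i}\operatorname{artanh}\phi_Q(\xi_k)\Big).
$$

The conditional density of $\xi_i$ given the past is $q_i=p_0+\sum_Q\bar\theta_{Q,i-1}\phi_Q$. It lies in $[1/2,3/2]$ on each cube. Differentiating $\log q=\sum_i\log q_i(\xi_i)$ gives $Z=\sum_iZ_i$, where

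$$
Z_i=\frac{v_i\,\partial_1q_i(\xi_i)+\sum_{Q\text{ fine}}(1-\bar\theta_{Q,i-1}^2)\,U_{Q,i-1}\,\phi_Q(\xi_i)}{q_i(\xi_i)},\qquad U_{Q,i}=\sum_{k\le i}\frac{v_k\,\partial_1\phi_Q(\xi_k)}{1-\phi_Q(\xi_k)^2}.
$$

The $Z_i$ are martingale differences, since $\int\partial_1q_i=\int\phi_Q=0$.

Each $U_Q$ is also a martingale. Indeed, for any constant $\bar\theta$, the function $(1+\bar\theta\phi_Q)\partial_1\phi_Q/(1-\phi_Q^2)$ is the derivative of a compactly supported function of $\phi_Q$, so its integral is zero. For fine $Q$, the process $\bar\theta_Q$ is a martingale that starts at $0$ and has increments bounded by $2|\phi_Q(\xi_i)|$. Orthogonality of increments, (14) and Doob's inequality now give

$$
\mathbb EU_{Q,i}^2\le CV4^{j(Q)}b_Q,\qquad\mathbb E\max_{i\le L}\bar\theta_{Q,i}^2\le CLb_Q\qquad(Q\text{ fine}).\tag{16}
$$

By disjointness of the cubes,

$$
\mathbb E[Z_i^2\mid\xi_{<i}]\le Cv_i^2\Big(1+\sum_Q\bar\theta_{Q,i-1}^24^{j(Q)}b_Q\Big)+C\sum_{Q\text{ fine}}U_{Q,i-1}^2b_Q.
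$$

Sum over $i$, and use (14), (16) and $\sum_iv_i^2\le V$:

$$
\mathbb EZ^2\le CV\Big(1+\sum_{j_1\le j\le j_0}2^{j(2-\alpha)}+L\sum_{j>j_0}j^22^{j(2-2\alpha-d)}\Big).
$$

The last series converges because $d\ge2$ and $\alpha>0$. Since $L\le2^{j_0(d+\alpha)}$, we obtain

$$
\mathbb EZ^2\le CVj_0^22^{j_0(2-\alpha)}\le CN\tau^2L^\kappa\log^2(2L).
$$

Inequality (15) finishes the proof. ∎

### 4.3 The optimal sample complexity

**Theorem 2.** *Fix $d\ge1$ and $0<\alpha\le2$. Under the conventions of this section, the following hold.*

(i) *Let $P\in\mathcal P(\alpha,A)$. Even if $P$ is known, and whatever the size of the archive, success with probability $2/3$ on all instances with noise law $P$ requires*

$$
M\ge c\,\epsilon^{-2-2\alpha}\log^{-4}(1/\epsilon).
$$

(ii) *For $A\ge A_0(d,\alpha)$ and every $M_0\ge0$, with $r_*$ as in (4),*

$$
\frac{c\,\epsilon^{-6}r_*^{\,2-\alpha}}{\log^6(1/\epsilon)}\le\mathfrak M(\epsilon,M_0)\le Cn^3\epsilon^{-6}r_*^{\,2-\alpha}\log^7(n/\epsilon).
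$$

*The upper bound is attained by Algorithm 1. It holds for all $n\ge1$ and all values of the constants.*

*Proof.* For the lower bounds we may assume $M\le\epsilon^{-7}$.

**Part (i).** Apply Proposition 3 and Lemma 5 with $N=\lfloor(400A\tau^\alpha)^{-1}\rfloor$. This gives $M\ge c2^J\tau^{-\alpha}$, and (13) yields the claim.

**Part (ii), lower bound.** For large $A_0$ the class is nonempty. It contains $p_0$ when $\alpha=2$, and for $\alpha<2$ Step 1 of Lemma 6 is valid in every dimension. If $d=1$, or $\alpha=2$, or $M_0\ge\epsilon^{-2(d+\alpha)}$, then $\epsilon^{-6}r_*^{2-\alpha}=\epsilon^{-2-2\alpha}$ and part (i) applies.

In the remaining case, $L=M_0+M$ satisfies $\log(2L)=\mathcal O(\log(1/\epsilon))$. Apply Proposition 3 with the largest integer $N$ allowed by Lemma 6. If this integer is zero, use $M\ge c2^J$ from part (i) instead. Either way,

$$
M(M_0+M)^\kappa\ge\frac{c\,2^J}{\tau^2\log^2(2L)}\ge\frac{c\,\epsilon^{-6}}{\log^6(1/\epsilon)}.
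$$

Note that $1+\kappa=(d+2)/(d+\alpha)$. Considering $M\ge M_0$ and $M<M_0$ separately gives

$$
M\ge c\log^{-6}(1/\epsilon)\,\min\big\{\epsilon^{-6(d+\alpha)/(d+2)},\ \epsilon^{-6}M_0^{-\kappa}\big\}.
$$

In this case the minimum equals $\epsilon^{-6}r_*^{2-\alpha}$.

**Part (ii), upper bound.** Run Algorithm 1 with $r=r_*\log^3(1/\epsilon)$, stopping it if it exceeds the stated budget. By Theorem 1 and Lemma 1, with probability at least $0.85$ it succeeds using $\mathcal O(n^3\epsilon^{-6}r_*^{2-\alpha}\log^7(n/\epsilon))$ samples outside the pilot. For small $\epsilon$, the pilot uses at most

$$
Cr^{-d-\alpha}\log^2(1/\epsilon)\le r_*^{-d-\alpha}\le\max\{M_0,\ \epsilon^{-6(d+\alpha)/(d+2)}\}
$$

samples. If the maximum is $M_0$, the archive covers the pilot. Otherwise $r_*=\epsilon^{6/(d+2)}$, and the pilot costs at most $\epsilon^{-6}r_*^{2-\alpha}$. ∎

In Theorem 2, $r_*$ is the resolution at which the noise law is learned. The algorithm's own budget pays for resolution $\epsilon^{6/(d+2)}$, while the archive provides resolution $M_0^{-1/(d+\alpha)}$. Resolution finer than $\epsilon^2$ brings no further gain in the exponent.

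## 5 An Example

We illustrate the bounds analytically. Let $P$ be uniform on an unknown centered convex body $\mathcal K\subset[-1,1]^d$. Then

$$
H^2(P,P_v)=\frac{\operatorname{vol}(\mathcal K\triangle(\mathcal K+v))}{\operatorname{vol}\mathcal K}\asymp\|v\|\qquad(\|v\|\le1),
$$

with constants depending on $\mathcal K$, so $\alpha=1$. The exponents of $1/\epsilon$ for this order are as follows.

| | $d=1$ | $d=2$ | $d=3$ | $d=10$ |
|---|---|---|---|---|
| Moment-based bounds [5, 10, 13] | 6 | 6 | 6 | 6 |
| TRL without an archive | 4 | 4.5 | 4.8 | 5.5 |
| TRL with $M_0\ge\epsilon^{-2(d+1)}$ | 4 | 4 | 4 | 4 |

By Theorem 2(i), the last row is optimal for every individual law of order one. The middle row is optimal over the class $\mathcal P(1,A)$. An algorithm told in advance that the law is uniform on a convex body might improve on that row.

## References

1. Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207, 2017.
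2. P. J. Bickel. On adaptive estimation. *Ann. Statist.* 10, 1982.
3. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
4. S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
5. S. Du, M. Xie and R. Dong. Trust-region optimization for performative prediction without response modeling. arXiv:2611.31492.
6. Y. Gao and Y. Liu. Adaptive stochastic gradient descent ascent algorithm for nonconvex minimax problems with decision-dependent distributions. arXiv:2509.11018.
7. Y. Gao, Y. Liu and Z. Luo. Trust region algorithm for stochastic minimax problems with decision-dependent distributions. arXiv:2509.12868.
8. S. Gupta, J. C. H. Lee and E. Price. Finite-sample symmetric mean estimation with Fisher information rate. *COLT*, 2023.
9. S. Gupta, J. C. H. Lee, E. Price and P. Valiant. Finite-sample maximum likelihood estimation of location. *NeurIPS*, 2022.
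10. Y. Hikima and A. Takeda. Zeroth-order gradient estimators under decision-dependent noise. arXiv:2510.24929.
11. I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.
12. T. Lin, C. Jin and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.
13. C. Liu, Z. Wan, H. Ye and J. C. S. Lui. Stochastic non-smooth non-convex optimization with decision-dependent distributions. arXiv:2605.06549.
14. J. Liu, G. Li and S. Sen. Coupled learning enabled stochastic programming with endogenous uncertainty. *Math. Oper. Res.* 47, 2022.
15. W. Ou, A. Paudice and X. Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
16. B. Shen and J. Liu. Learning-based surrogate method for stochastic optimization under decision-dependent uncertainty with adaptive random designs. arXiv:2505.07298.
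17. C. Stein. Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symposium*, 1956.
18. C. J. Stone. Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3, 1975.
19. K. Wood and E. Dall'Anese. Stochastic saddle point problems with decision-dependent distributions. *SIAM J. Optim.* 33, 2023.
20. E. H. Young, R. D. Shah and R. J. Samworth. Outrigger local polynomial regression. arXiv:2603.11282.
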